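# Replacing Randomized Intervention Values by Knockouts in Linear Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear causal model with feedback and latent confounding is identified by experiments that randomize their targets exactly when the target sets satisfy the *pair condition*. Many experiments, such as gene knockouts, can only hold each target at one value. We ask what is lost if confounded observational data are also available. We use only means and covariances, so the results cover Gaussian noise. First, if no experiment targets more than a quarter of the $p$ variables, the pair condition identifies every coefficient matrix by linear algebra, for almost every noise mean and covariance. Second, the pair condition characterizes generic identifiability whenever there are at most $(p-2)/3$ targets per experiment, and it can fail with $\lceil (p+5)/3\rceil$ targets. Third, for all large $p$, the least number of fixed-value experiments that identify a generic model is exactly $\min\{k:\binom{k}{\lfloor k/2\rfloor}\ge p\}$, the same as with randomized values. Means alone, or a worst-case noise covariance, require $p$ experiments.

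**Keywords:** identifiability, latent confounding, cyclic models, experimental design, combining observational and interventional data

## 1. Notation

We write $[p]=\{1,\dots,p\}$, with $p\ge2$. For $S\subseteq[p]$, we identify $\mathbb R^S$ with the vectors in $\mathbb R^p$ that vanish outside $S$. The submatrix of $M$ with rows $U$ and columns $S$ is $M_{US}$, a dot stands for all indices, and $M^+$ is the pseudoinverse. "Almost every" refers to Lebesgue measure. The Sperner number is
$$\sigma(p)=\min\Big\{k:\tbinom{k}{\lfloor k/2\rfloor}\ge p\Big\}=\log_2p+\tfrac12\log_2\log_2p+O(1).$$

## 2. Introduction

Ilse et al. (2021) used their causal reduction to show that, in a linear Gaussian model, the interventional covariance of an outcome exceeds its observational residual covariance by a quadratic function of the confounding bias. They use this to count shared parameters. We read the identity in the other direction. An experiment that holds several treatments at one fixed vector has no variation from which to estimate slopes. Its outcome covariance nevertheless reveals the whole matrix of slopes up to a rotation. Do overlapping experiments determine these rotations, so that the values never need to be varied? We answer this question in three settings.

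In Section 5 each experiment targets at most a quarter of the variables. The rotations can then be removed by intersecting subspaces. No faithfulness or genericity condition on the causal coefficients is needed.

Section 6 determines how large the target sets may be before fixed values become weaker than randomized ones. The threshold is one third of the variables. Below it, both kinds of experiment generically identify the model for exactly the same families of target sets. Just above it, we give a family that works with randomized values and fails with knockouts on an open set of Gaussian models.

Section 7 allows target sets of any size. For some $p$, every optimal randomized design has target sets of size about $p/2$, beyond this threshold. A different argument shows that, for large $p$, fixed values still attain the optimal number of experiments exactly.

## 3. Related work

The closest results are those of Eberhardt et al. (2010) and Hyttinen et al. (2012). They prove that the pair condition is necessary and sufficient when the targets are randomized. The optimal number of such experiments is $\sigma(p)$ (Spencer, 1970; Hyttinen et al., 2013), and Hütter and Rigollet (2020) give estimation rates. These identification arguments regress on the intervened variables, which is impossible when those variables are constant.

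Other methods also rely on variation that the intervention introduces. Rothenhäusler et al. (2015) identify cyclic confounded models from random, mutually uncorrelated shifts. Saengkyongam and Silva (2020) and Jeunen et al. (2022) pass between single and joint interventions in additive Gaussian models, using experiments across treatment values. Bing et al. (2024) do use fixed values and separating systems, but in order to undo a linear mixing of the variables. Li (2026) and Salehkaleybar (2026) exploit changes in covariance in acyclic models and in stochastic dynamics, respectively.

Our starting identity is that of Ilse et al. (2021). The rotation it leaves open is familiar from factor analysis (Anderson and Rubin, 1956). Testing a Jacobian of Gram matrices at one convenient point is a method from rigidity theory and matrix completion (Asimow and Roth, 1978; Singer and Cucuringu, 2010). To our knowledge, the threshold and the exact count for fixed values are new.

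## 4. Fixed-value experiments

### 4.1 Model

Let $X=BX+\varepsilon$ in $\mathbb R^p$, where $B$ has zero diagonal. We assume that all principal submatrices of $A=I-B$ are invertible, so the model is *simple* in the sense of Bongers et al. (2021). All acyclic models qualify. The noise has an arbitrary positive definite covariance, which represents latent confounding. We parameterize by $(B,\mu,\Sigma)$, where $\mu$ and $\Sigma$ are the mean and covariance of $X$. Let $T=A^{-1}$, with columns $t_1,\dots,t_p$.

An *experiment* $e$ has a target set $S_e$ and a value $x^e\in\mathbb R^{S_e}$. It replaces the equations of the targets by $X_{S_e}=x^e$ and leaves the noise distribution unchanged. The variables in $U_e=[p]\setminus S_e$ are *free*. We write $\mu^e$ and $\Sigma^e$ for the resulting mean and covariance. A *design* is a finite list of experiments. In a *knockout design*, all values are restrictions of one vector $x^*$, such as $0$.

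A design *identifies* $(B,\mu,\Sigma)$ if no simple model $(B',\mu,\Sigma)$ with $B'\ne B$ has the same $\mu^e,\Sigma^e$ for all $e$. It is *generically identifying* if it identifies almost every $(B,\mu,\Sigma)$. The observational regime is always available and is not counted as an experiment. For Gaussian noise, these moments determine the distributions, so our negative results then apply to every method.

A design satisfies the *pair condition* if, for all $i\ne j$, some experiment targets $i$ and leaves $j$ free.

### 4.2 What one experiment reveals

Let $S\subseteq[p]$ have complement $U$. Let $D_S$ be the $p\times|S|$ matrix whose rows $S$ form the identity and whose rows $U$ form $A_{UU}^{-1}B_{US}$. It contains the causal slopes. Its range is $\ker A_{U\cdot}=T\mathbb R^S$. The observational slopes and the confounding bias are
$$\Delta_S=\Sigma_{\cdot S}\Sigma_{SS}^{-1},\qquad F_S=D_S-\Delta_S .$$

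Take $S=S_e$ and put $\delta_e=x^e-\mu_S$. The solution under experiment $e$ is
$$X+D_S(x^e-X_S)=(X-\Delta_SX_S)-F_SX_S+D_Sx^e.$$
The first term on the right is uncorrelated with $X_S$. Hence
$$g_e:=\mu^e-\mu-\Delta_S\delta_e=F_S\delta_e,\qquad 
\Gamma_e:=\Sigma^e-\Sigma+\Delta_S\Sigma_{SS}\Delta_S^\top=F_S\Sigma_{SS}F_S^\top. \tag{1}$$
These are the parameter constraints of Ilse et al. (2021). Given $(\mu,\Sigma)$, the experiment reveals exactly $(g_e,\Gamma_e)$. It cannot distinguish $F_S$ from $F_SO$ when $O\Sigma_{SS}O^\top=\Sigma_{SS}$ and $O\delta_e=\delta_e$. Randomizing the values would reveal $D_S$ itself.

**Proposition 4.1 (Pair condition; after Hyttinen et al., 2012).** *If the pair condition holds, the matrices $D_{S_e}$ determine $B$. If it fails, the design identifies no model.*

### 4.3 Reduction to Gram matrices

When $\Sigma=I$ and $B$ is small, the nonzero block of $\Gamma_e$ is close to $B_{U_eS_e}B_{U_eS_e}^\top$. Differentiating this expression gives a criterion that involves only the target sets.

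**Lemma 4.2 (Gram criterion).** *Assume the pair condition. Suppose that, for some $N\in\mathbb R^{p\times p}$, the only $H\in\mathbb R^{p\times p}$ with zero diagonal satisfying*
$$\sum_{i\in S_e}\big(H_{ji}N_{li}+H_{li}N_{ji}\big)=0\qquad\text{for all }e\text{ and all }j,l\in U_e \tag{2}$$
*is $H=0$. Then the design is generically identifying, whatever its values.*

The hypothesis is infinitesimal, but the conclusion is global. The covariances leave finitely many candidates, and the means select one. All proofs are in Appendix A.

## 5. Identification with small target sets

For an experiment with $S=S_e$, the following subspace can be computed from the data:
$$V_e=\Big\{v\in\mathbb R^p:\ v-\Delta_Sv_S\in\operatorname{ran}\Gamma_e,\quad (v-\Delta_Sv_S)^\top\Gamma_e^+g_e=v_S^\top\Sigma_{SS}^{-1}\delta_e\Big\}.$$

**Theorem 5.1 (Recovery by linear algebra).** *Suppose that the pair condition holds and that $|S_e|\le p/4$ for all $e$. For every simple $B$ and almost every $(\mu,\Sigma)$, the design identifies $(B,\mu,\Sigma)$, and*
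$$\bigcap_{e:\,i\in S_e}V_e=\mathbb R\,t_i\qquad\text{for every }i. \tag{3}$$

To recover $A$, take a nonzero vector from each line (3), invert the matrix with these columns, and rescale its rows to have unit diagonal. The proof gives explicit conditions. Each value must differ from the corresponding observational mean, and $F_W$ must have full column rank whenever $W$ is a union of two target sets. The confounding bias thus carries the information that makes recovery possible.

## 6. The threshold at one third

**Theorem 6.1 (One-third threshold).**

*(a) Suppose that every experiment has at most $s$ targets, where $p\ge3s+2$. Whatever its values, the design is generically identifying if and only if it satisfies the pair condition.*

*(b) For every $p\ge6$ and every $x^*$, some knockout design with $\lceil(p+5)/3\rceil$ targets per experiment satisfies the pair condition but fails to identify a nonempty open set of models.*

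*(c) For large $p$, there are target sets of size $p/3+O(\sqrt p)$ that satisfy the pair condition and fail in this way for every choice of values.*

By part (a), results on designs that satisfy the pair condition with at most $(p-2)/3$ targets transfer to fixed values. For example, label 120 variables by the three-element subsets of $[10]$, and let experiment $e$ knock out the 36 variables whose label contains $e$. These ten experiments generically identify all 14,280 coefficients.

To prove (a), we attach an infinitesimal rotation to each experiment. A nonzero solution of (2) then produces a graph whose edges are variables, and this graph has more than $p$ edges. For (b), we apply a reflection to the noise that no experiment detects.

## 7. The minimal number of experiments

**Theorem 7.1 (Exact count).** *For all sufficiently large $p$, the least number of experiments in a generically identifying design is $\sigma(p)$. There are $\sigma(p)$ target sets that achieve this for every choice of values.*

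We split the variables into blocks of constant size, so that (2) decomposes over pairs of blocks. A random split leaves only a bounded number of irregular variables in each pair, and these can be treated individually. The lower bound on $p$ that this proof requires is very large. Theorems 5.1 and 6.1(a) have no such restriction.

Both the use of covariances and their genericity are essential.

**Proposition 7.2 (Means only, and the worst case).** *With fewer than $p$ experiments, the means $\mu^e$ together with $(\mu,\Sigma)$ never determine $B$. Moreover, for every $\mu$ there is a $\Sigma$ such that $(0,\mu,\Sigma)$ is not identified even when the $\Sigma^e$ are used. The $p$ single-target experiments determine $B$ from means alone, provided each value differs from the observational mean.*

## 8. Conclusion

Confounded observational data can substitute for variation in the intervention values. For generic linear models, they do so for every design that targets up to about a third of the variables, and this fraction is sharp. For large $p$, they also preserve the optimal number of experiments exactly.

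These results concern population moments. We leave open (i) the sample sizes needed for stable recovery, (ii) efficient recovery for the designs of Theorems 6.1 and 7.1, and (iii) whether Theorem 7.1 holds for every $p$.

## Appendix A. Proofs

### A.1 Proof of Proposition 4.1

Under the pair condition, the ranges $T\mathbb R^{S_e}$ with $i\in S_e$ intersect in $\mathbb Rt_i$. So the $D_{S_e}$ determine $T$ up to column scaling, and $A$ up to row scaling. The unit diagonal of $A$ fixes the scales.

Suppose instead that, for some $i\neq j$, the variable $i$ is free whenever $j$ is. Replace row $j$ of $A$ by $(A_{j\cdot}+\lambda A_{i\cdot})/(1+\lambda A_{ij})$, and transform $\varepsilon_j$ in the same way. For small $\lambda\ne0$ this is a different simple model. In every regime, its equations are equivalent to the original ones. ∎

### A.2 Proof of Lemma 4.2

The diagonal of $N$ does not occur in (2), so set it to zero. Consider the rational map
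$$\Phi(B,\Sigma)=\big(\Sigma,(\Gamma_e)_e\big)$$
given by (1). Its domain is the irreducible variety of complex pairs $(B,\Sigma)$, with $B$ of zero diagonal and $\Sigma$ symmetric, for which all principal minors of $I-B$ and $\Sigma$ are nonzero.

At $(\tau N,I)$, and with $S=S_e$ and $U=U_e$, we have
$$\tau^{-2}(\Gamma_e)_{UU}=(I-\tau N_{UU})^{-1}N_{US}N_{US}^\top(I-\tau N_{UU})^{-\top}.$$
At $\tau=0$, the derivative of the right side with respect to $N$ in direction $H$ has the entries (2). Jointly over $e$, this derivative is injective by hypothesis, and it remains so for small $\tau\ne0$. Since $\Phi$ also records $\Sigma$, its differential at $(\tau N,I)$ is injective.

The closure of the image of $\Phi$ therefore has the dimension of the domain. A dominant morphism between irreducible complex varieties of equal dimension has finite fibers over a dense open set. Consequently, for almost every real $(B,\Sigma)$, only finitely many $B'$ give the same $\Gamma_e$ for all $e$.

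Fix such a pair and such a $B'\ne B$. By Proposition 4.1, $D'_{S_e}\ne D_{S_e}$ for some $e$. Equality of the interventional means requires
$$(D'_{S_e}-D_{S_e})(x^e-\mu_{S_e})=0,$$
which confines $\mu$ to a proper affine subspace. Thus almost every $\mu$ excludes all these $B'$. The set of unidentified parameters is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. ∎

### A.3 Proof of Theorem 5.1

Fix $B$. Let $W=S_e\cup S_{e'}$, where $e=e'$ is allowed, so that $|W|\le p/2$. As $\Sigma$ varies, the rows of $\Delta_W$ outside $W$ take arbitrary values. Some maximal minor of $F_W$ is therefore a nonzero rational function of $\Sigma$. We may thus assume that every such $F_W$ has full column rank, and that no coordinate of any $\delta_e$ on $S_e$ vanishes.

The columns of $T_{\cdot W}$ and $\Sigma_{\cdot W}$ are then jointly independent. Indeed, if $D_Wu+\Delta_Wu'=0$, the rows $W$ give $u'=-u$. Hence $F_Wu=0$ and $u=0$.

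Write $S=S_e$. We claim that
$$V_e=\{Tb+\Sigma c:\ b,c\in\mathbb R^S,\ c^\top\delta_e=0\}. \tag{4}$$
By (1), $\operatorname{ran}\Gamma_e=\operatorname{ran}F_S$ and $F_S^\top\Gamma_e^+F_S=\Sigma_{SS}^{-1}$. The relation $v-\Delta_Sv_S=F_Su$ holds exactly when $v=D_Su+\Sigma c$ for some $c\in\mathbb R^S$, and then $c=\Sigma_{SS}^{-1}(v_S-u)$. The second condition defining $V_e$ becomes $u^\top\Sigma_{SS}^{-1}\delta_e=v_S^\top\Sigma_{SS}^{-1}\delta_e$, that is, $c^\top\delta_e=0$. This proves (4).

Let $v$ lie in the intersection (3), and write $v=Tb_e+\Sigma c_e$ for each $e$ that targets $i$. By the independence above, $(b_e,c_e)$ does not depend on $e$. The pair condition then gives $b_e,c_e\in\mathbb R^{\{i\}}$, and $c_e^\top\delta_e=0$ gives $c_e=0$. Since $t_i\in V_e$ by (4), this proves (3).

The derivation of (4) used only that $\Gamma_e$ has rank $|S_e|$, which is a property of the data. It therefore applies to any model $B'$ with the same data. Hence $t_i'\in\mathbb Rt_i$ for all $i$, and $B'=B$. ∎

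### A.4 Proof of Theorem 6.1(a)

Necessity is Proposition 4.1. For sufficiency we verify the Gram criterion. Choose $N$ with two properties.

- **(G1)** All minors of $N$ are nonzero.
- **(G2)** Let $S_1,S_2,S_3$ have size at most $s$, and let $b_a,c_a\in\mathbb R^{S_a}$. If the three vectors $b_a+Nc_a$ coincide, then $c_1,c_2,c_3$ lie on a line.

Almost every $N$ qualifies. For (G2), the vectors $b_a,c_a$ have at most $6s$ parameters. When the $c_a$ are affinely independent, they impose $2p$ independent affine conditions on $N$. Since $6s<2p$, the violating matrices form a semialgebraic set of dimension less than $p^2$.

Let $H$ solve (2), and denote its columns by $h_i$.

*Step 1: infinitesimal rotations.* For $S=S_e$ and $U=U_e$, equation (2) says
$$H_{US}N_{US}^\top+N_{US}H_{US}^\top=0.$$
The matrix $N_{US}$ has full column rank. So $N_{US}^\top z=0$ implies $H_{US}^\top z=0$, and therefore $H_{US}=N_{US}K_e$ for some $K_e$. Substituting shows that $K_e$ is skew-symmetric. Extend it by zeros to a $p\times p$ matrix, and let $c_e(i)$ be its $i$th column. For $i\in S_e$ we obtain
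$$c_e(i)\in\mathbb R^{S_e\setminus\{i\}},\qquad h_i-Nc_e(i)\in\mathbb R^{S_e}. \tag{5}$$

*Step 2: among the experiments that target $i$, the vector $c_e(i)$ takes at most two values.* Suppose that it takes distinct values $c_1,c_2,c_3$, on target sets $S_1,S_2,S_3$. By (G2), $c_a=c+\tau_au$ with $u\ne0$ and distinct $\tau_a$. Put $W=\operatorname{supp}u\cup\operatorname{supp}Nu$.

For $j\in W$, the pair $\big((c_a)_j,(h_i-Nc_a)_j\big)$ is a nonconstant affine function of $\tau_a$, so it vanishes for at most one $a$. By (5), $j$ lies in at least two of the three sets. Hence $2|W|\le3s<p$. But $N_{W^cW}u_W=0$, which contradicts (G1).

*Step 3: active variables.* If $c_e(i)$ takes only one value, then (5) and the pair condition force that value to be zero, and then $h_i=0$. Call $i$ *active* if it takes two values $c\ne c'$. It remains to show that no variable is active.

Let $i$ be active. The supports of $c$ and $c'$ are disjoint, because a common element would be targeted whenever $i$ is. By (5), $N(c-c')$ vanishes outside the union of two target sets that both contain $i$. It therefore has at least $p-2s+1$ zero coordinates, and (G1) gives
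$$|\operatorname{supp}c|+|\operatorname{supp}c'|\ge p-2s+2. \tag{6}$$

The two values split the experiments that target $i$ into two nonempty *classes*. Let $\mathcal D$ be the class belonging to $c$, and let $j\in\operatorname{supp}c$. Disjointness of the supports and skew-symmetry give
$$\mathcal D=\{e:(K_e)_{ji}\ne0\}=\{e:(K_e)_{ij}\ne0\}.$$
Thus $j$ is active. The first equality, with the roles of $i$ and $j$ exchanged, shows that $\mathcal D$ is also a class of $j$.

*Step 4: counting.* Form a graph whose vertices are the classes, regarded as sets of experiments. Each active variable is an edge joining its two classes. There are no loops. There are no parallel edges either, because two such variables would be targeted by exactly the same experiments.

The variables incident to $\mathcal D$ all lie in $S_e$ for any $e\in\mathcal D$, so degrees are at most $s$. By Step 3, the class belonging to $c$ has degree at least $1+|\operatorname{supp}c|$. By (6), the degrees at the ends of any edge sum to at least
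$$L=p-2s+4.$$

Suppose that the graph has an edge. Its minimum degree $d$ satisfies $d\ge L-s\ge6$. A vertex of degree $d$ has $d$ neighbors, each of degree at least $d'=\max(d,L-d)$. The graph therefore has at least $dd'-\binom d2$ edges. On the other hand,
$$p=3L-12-2(p-3s)\le3(d+d')-16.$$
Using $d'\ge d\geq 6$, we find
$$dd'-\binom d2-p\ \ge\ (d-3)d-\binom d2-3d+16=\frac{d^2-11d+32}{2}>0.$$
There are more edges than variables, a contradiction. Hence $H=0$. ∎

### A.5 Proof of Theorem 6.1(b) and (c)

Put $a=\lceil(p+2)/3\rceil$, so that $2a\le p$. Partition $[p]$ into $P,Q,R$ with $|P|=|Q|=a$. Then $|R|\le a-2$. Use the target sets $P\cup\{j\}$ for $j\notin P$ and $Q\cup\{j\}$ for $j\notin Q$.

To check the pair condition for $(i,j)$, assume by symmetry that $j\notin P$. If $i\notin P$, use $P\cup\{i\}$. Otherwise use any $P\cup\{j'\}$ in the design with $j'\ne j$.

Take parameters near a point at which $B=0$ and $\Sigma_{QP}$ is invertible. The conditions
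$$\operatorname{Cov}(\varepsilon_R,u^\top X)=0,\qquad u^\top(x^*-\mu)=0 \tag{7}$$
are at most $a-1$ linear equations for $u\in\mathbb R^P$. Choose a solution for which $\xi=u^\top(X-\mu)$ has variance one. Let $\kappa=\operatorname{Cov}(\varepsilon_Q,\xi)\in\mathbb R^Q$. It is nonzero because $\operatorname{Cov}(\varepsilon_Q,X_P)$ is invertible. Define
$$B'=B+2\kappa u^\top,\qquad\varepsilon'=(I-B')X.$$
The matrix $2\kappa u^\top$ is supported on $Q\times P$ and is locally bounded in the parameters. All principal minors of $I-2\kappa u^\top$ equal one. So $B'$ is simple throughout a small enough neighborhood. The two models have the same observational distribution.

An experiment that targets $Q$ deletes every equation in which the models differ. Now consider an experiment that targets $P$. By (7), its remaining equations under the new model are the original ones with noise $\varepsilon-2\kappa\xi$. On $Q\cup R$, this noise has the original mean, and its covariance is
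$$\operatorname{Cov}(\varepsilon)-2\kappa\kappa^\top-2\kappa\kappa^\top+4\kappa\kappa^\top=\operatorname{Cov}(\varepsilon).$$
Thus no experiment distinguishes $B'$ from $B$. This proves (b).

For (c), put $n=\lceil\sqrt p\rceil$ and $a=\lceil(p+2n+1)/3\rceil$. Place the complement of $P$ in an $n\times n$ grid, and use its rows and columns in place of the singletons $\{j\}$. Do the same for $Q$. The pair condition still holds, and the target sets have size at most $a+n$. Replace the second condition in (7) by $u^\top\delta_e=0$ for each of the at most $2n$ experiments built on $P$. There are at most $|R|+2n\le a-1$ equations in total, so the same argument applies. ∎

### A.6 Proof of Theorem 7.1

The *signature* of variable $i$ is $C_i=\{e:i\in S_e\}$. The pair condition says that no signature contains that of another variable. By Sperner's theorem, an antichain of subsets of $[k]$ has at most $\binom k{\lfloor k/2\rfloor}$ members. Proposition 4.1 therefore gives the lower bound.

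For the upper bound, put $k=\sigma(p)$ and $w=\lfloor k/2\rfloor$. Minimality of $k$ gives $2^{k-1}/k\le p\le2^k$. Let $m$ be an absolute constant, fixed in Step 2, and put $q=\lfloor p/(4m)\rfloor$.

*Step 1: the design and its blocks.* Join two $w$-subsets of $[k]$ when they are disjoint. This graph is regular of positive degree, so a maximal matching has at least $\frac14\binom kw\ge mq$ edges. Choose $p$ distinct $w$-subsets as signatures, including $mq$ matched pairs. The pair condition holds. Call the two variables of each of these pairs a *couple*. Every experiment leaves at least one member of each couple free.

Each variable indexes one row and one column of $N$. We distribute rows and columns separately among $q$ blocks. Each block has:

- $m$ slots that each hold the two rows of a couple;
- at most $5m$ slots that each hold one of the remaining rows;
- at most $5m$ slots that each hold a column.

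For large $p$, the slots can be chosen so that everything fits and none is empty. Fill the single-row slots arbitrarily. Fill the couple slots and the column slots by independent uniformly random bijections.

*Step 2: any two blocks have few exceptional slots.* A slot holding column $i$ has the *test set* $C_i$. A row slot or couple slot has a test set $[k]\setminus C_j$ for each row $j$ in it. All test sets have at least $w$ elements.

Fix two blocks, and consider only their slots. Let $J$ be a nonempty set of at most 13 couple or column slots. Call $J$ *bad*, with *witness* a slot $u\notin J$, if the following holds. For some test set $Y$ of $u$ and some choice of one variable $v_t$ from each slot $t\in J$, the vectors
$$\big(\mathbf 1[v_t\in S_e]\big)_{t\in J},\qquad e\in Y,$$
do not exhaust $\{0,1\}^J$.

Fix $J$ and $u$, and condition on the other slots of the two blocks. For large $p$, each slot of $J$ is filled in turn uniformly from at least $p/5$ remaining items. Order each couple in advance, and fix which member is chosen from each couple slot. The chosen signatures then take any given joint value with probability at most
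$$(5/p)^{|J|}\le(10k)^{13}\,2^{-k|J|}.$$
Independent uniform subsets of $[k]$ miss some pattern on $Y$ with probability at most $2^{13}(1-2^{-13})^w$. Summing over test sets and choices of members, the conditional probability that $J$ is bad with witness $u$ is at most
$$2^{27}(10k)^{13}(1-2^{-13})^w\le2^{-\gamma k}$$
for large $k$. Here $\gamma>0$ is an absolute constant, independent of $m$.

Put $n=\lceil3/\gamma\rceil$, $C=39n$ and $m=6C$. Suppose that there are $3n$ disjoint bad sets. Draw an arrow from each to the one containing its witness, if there is one. A loopless graph with out-degrees at most one is 3-colorable. So some $n$ of the sets have all their witnesses outside their union.

For specified sets and witnesses of this kind, reveal the witnesses first and then the sets in turn. The probability that all $n$ are bad is at most $2^{-\gamma nk}\le2^{-3k}$. The number of specifications is bounded by a constant, and there are at most $4^k$ pairs of blocks. For large $p$, we can therefore fix a filling in which no two blocks contain $3n$ disjoint bad sets.

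For each pair of blocks, take a maximal disjoint family of bad sets. Call its at most $C$ slots *exceptional*, and the others *regular*. No bad set consists only of regular slots.

*Step 3: reduction to two blocks.* Require $N_{li}=0$ unless row $l$ and column $i$ belong to the same block. When $j$ and $l$ are rows of two given blocks, equation (2) then involves only entries of $H$ whose row and column lie in those blocks.

We will show that, for some such $N$, these equations force all those entries to vanish. This is a full-rank condition, so it then holds for almost every such $N$. One $N$ therefore works for all pairs of blocks at once. Every entry of $H$ belongs to some pair, so the Gram criterion will follow. In particular, we may tailor $N$ to the pair under consideration.

Within each of the two blocks, put every exceptional column in a group by itself. Split the regular columns into at most $5m/6=5C$ groups of size at most six. Since $m=6C$ and at most $C$ slots are exceptional, each group $G$ can be given its own regular couple from the same block.

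For the two rows $l$ of that couple, put $G(l)=G$. For all other rows put $G(l)=\varnothing$. Set $N_{li}=\mathbf 1[i\in G(l)]$. Equation (2) becomes
$$\sum_{i\in G(l)\cap S_e}H_{ji}+\sum_{i\in G(j)\cap S_e}H_{li}=0\qquad(j,l\in U_e). \tag{8}$$

*Step 4: elimination.* Let $G$ be a group with couple $L$, and let $j$ be a row of the two blocks. We first show that
$$\text{if } j\in L\ \text{ or }\ H_{L,G(j)}=0,\quad\text{then } H_{j,G}=0. \tag{9}$$
In both cases, $\sum_{i\in G\cap S_e}H_{ji}=0$ whenever $j$ is free in $e$. To see this, apply (8) with $l=j$ in the first case, and with a member $l\in L$ that is free in $e$ in the second.

Now let $i\in G$ with $i\ne j$. Some experiment leaves $j$ free and has $G\cap S_e=\{i\}$. For a regular group, this holds because $G$ is not bad with the slot of row $j$ as witness. For a singleton, it is the pair condition. Hence $H_{ji}=0$, which proves (9).

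Statement (9) handles all rows with $G(j)=\varnothing$ or $G(j)=G$. It remains to consider distinct groups $G,G'$ with couples $L,L'$. By (9), each of the statements $H_{L',G}=0$ and $H_{L,G'}=0$ implies the other, so it suffices to prove one.

Suppose first that one group, say $G'$, is regular. Fix $i\in G$, $j\in L'$ and $l\in L$. The slots of $L$, $L'$ and $(G\cup G')\setminus\{i\}$ are regular, and there are at most 13 of them. They do not form a bad set with column $i$ as witness. So some experiment leaves $j,l$ free and has $(G\cup G')\cap S_e=\{i\}$. Equation (8) gives $H_{ji}=0$. Thus $H_{L',G}=0$.

Suppose finally that $G=\{i\}$ and $G'=\{i'\}$ are both exceptional. Choose an experiment that targets $i$ but not $i'$. It leaves some $j\in L'$ and some member of $L$ free, so (8) gives $H_{ji}=0$ for this $j$. Now let $l$ be either member of $L$. The slots of $L$ and $L'$ do not form a bad set with column $i'$ as witness. So some experiment targets $i'$ and leaves $j,l$ free, and (8) gives $H_{li'}=0$. Thus $H_{L,G'}=0$.

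All entries of $H$ in the two blocks vanish. Lemma 4.2 completes the proof. ∎

### A.7 Proof of Proposition 7.2

Consider a design with fewer than $p$ experiments. If variable $p$ is never targeted, the pair condition fails and Proposition 4.1 applies. Otherwise at most $p-2$ experiments leave it free. Choose a unit vector $h\in\mathbb R^{[p-1]}$ orthogonal to $\mu^e-\mu$ for all of them.

The mean $\mu^e$ is characterized by $\mu^e_{S_e}=x^e$ and $A_{U_e\cdot}(\mu^e-\mu)=0$. Adding a small multiple of $h^\top$ to row $p$ of $B$ therefore changes none of the means.

For $B=0$ we have $\mu^e-\mu=\delta_e$, so $h$ can be chosen before $\Sigma$. Take
$$\Sigma=\begin{pmatrix}I&h/2\\ h^\top/2&1\end{pmatrix},$$
which is positive definite. Let $B'$ have $h^\top$ as row $p$ and zeros elsewhere. The two models agree in every experiment that targets variable $p$. In an experiment with $p\notin S=S_e$, they differ only in that $X_p$ is replaced by $X_p+h_S^\top(x^e-X_S)$. This variable has mean $\mu_p$ and variance $1-\|h_S\|^2+\|h_S\|^2=1$. Its covariances with the other free variables are unchanged. Hence $(0,\mu,\Sigma)$ is not identified.

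Finally, an experiment with the single target $i$ and $\delta_e\ne0$ gives $D_{\{i\}}=(\mu^e-\mu)/\delta_e$. By Proposition 4.1, these $p$ vectors determine $B$. ∎
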